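\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cd}{\partial_{(0,t]}^{\beta}}
\newcommand{\e}{\varepsilon}
\newcommand{\nn}{\mathbf{n}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\bf Nowhere twice differentiable solutions of Hamilton-Jacobi equations with Caputo time derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the regularity in space of viscosity solutions of $\cd v+H(Dv)=0$ in $\R^d$, with a Caputo derivative of order $\beta\in(0,1)$ and a uniformly convex Hamiltonian with bounded Hessian. For bounded Lipschitz data, second differences are bounded above by $Ct^{-\beta/2}|h|^{3/2}$, and this is optimal. If $d\ge2$ and $DH(0)\ne0$, then for a Baire generic $C^1$ datum with small gradient the solution is nowhere twice differentiable in space, at every positive time. Moreover, at each time of a prescribed countable set, its pointwise H\"older exponent is exactly $3/2$ almost everywhere. The averaged Hopf-Lax formula proposed for this equation is strictly more regular.
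\end{abstract}

\begin{description}
\item[{\bf AMS subject classification}:] 35R11, 35F21, 35B65, 49L25.
\item[{\bf Keywords}:] Caputo time derivative, Hamilton-Jacobi equation, Hopf-Lax formula, semiconcavity, subordinator.
\end{description}

\section{Introduction}
Equations with a fractional derivative in time model systems with memory, such as particles whose motion is interrupted by long trapping periods. For Hamilton-Jacobi equations of this kind there is a theory of existence and uniqueness of viscosity solutions \cite{gn,ty}. Much less is known about how smooth the solutions are.

Our aim is to find out how much of the regularizing effect of the Hopf-Lax formula survives in the fractional setting. Throughout, $H$ is uniformly convex with bounded Hessian, $L$ is its Legendre transform and $g$ is bounded and Lipschitz. The solution of $\partial_tu+H(Du)=0$ with initial datum $g$ is
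\begin{equation}\label{HL}
u(x,t)=\min_{y\in\R^d}\Big\{tL\Big(\frac{x-y}{t}\Big)+g(y)\Big\},
\end{equation}
and it satisfies
\begin{equation}\label{classical}
\Delta^2_hu(x,t):=u(x+h,t)+u(x-h,t)-2u(x,t)\le C|h|^2/t .
\end{equation}
By Alexandrov's theorem, $u(\cdot,t)$ is therefore twice differentiable almost everywhere (see \cite{cs}). We consider instead the problem
\begin{equation}\label{HJf}
\left\{\begin{array}{ll}
\cd v+H(Dv)=0\quad&(x,t)\in Q:=\R^d\times(0,\infty),\\[4pt]
v(x,0)=g(x)&x\in\R^d,
\end{array}\right.
\end{equation}
where $\beta\in(0,1)$ and
\[
\cd v(x,t)=\frac1{\Gamma(1-\beta)}\int_0^t\frac{\partial_\tau v(x,\tau)}{(t-\tau)^\beta}\,d\tau .
\]
Camilli, De Maio and Iacomini \cite{cdi} associate with \eqref{HJf} the averaged Hopf-Lax formula
\begin{equation}\label{HLf}
u_\beta(x,t)=\E[u(x,E_t)],
\end{equation}
where $E_t$ is the inverse of a $\beta$-stable subordinator. They show that $u_\beta$ is Lipschitz in space and H\"older in time. They also observe numerically, in dimension one, that a corner of $g$ is smoothed at once and leaves a trace in the second derivative. Whether $u_\beta$ is the viscosity solution $v$ of \eqref{HJf} is left open there. The average \eqref{HLf} retains \eqref{classical} up to a logarithm (Remark \ref{formula}), so one may expect the same of $v$.

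We show that $v$ gains exactly half as much. For every datum,
\begin{equation}\label{half}
\Delta^2_hv(x,t)\le Ct^{-\beta/2}|h|^{3/2},
\end{equation}
and $v(\cdot,t)$ has pointwise H\"older exponent at least $3/2$ almost everywhere (Proposition \ref{regularity}). Our main result, Theorem \ref{main}, shows that no hidden second order regularity lies behind this estimate. Suppose that $d\ge2$ and $DH(0)\neq0$, and fix a countable set $\cT$ of positive times. Then, for a generic $C^1$ datum vanishing at infinity and with small gradient,
\begin{itemize}
\item $v(\cdot,t)$ is twice differentiable at \emph{no point}, for \emph{every} $t>0$; in fact its pointwise exponent never exceeds $15/8$;
\item for $t\in\cT$, the pointwise exponent is \emph{exactly} $3/2$ almost everywhere.
\end{itemize}
After adding a linear function, this applies to $H(p)=|p|^2/2$ with data close to $p_0\cdot x$, $p_0\neq0$. The assumption $d\ge2$ is necessary: on the line, points of twice differentiability are always dense, and corners do disappear when the characteristic speed does not vanish (Proposition \ref{oned}). For the data above, $u_\beta(\cdot,t)$ and $v(\cdot,t)$ agree on no nonempty open set, at any time. In Section \ref{sec:examples} we also give an explicit datum for which $u_\beta$ is neither the viscosity solution nor, contrary to \cite[Proposition 3.2]{cdi}, the maximal a.e.\ subsolution.

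The reason for this behavior is that the underlying control problem can end at any moment, including immediately. The datum then acts as a running cost, and a perturbation of $g$ of small support changes $v$, to leading order, by its integral along a half-line (Lemma \ref{response}). This integration smooths in one direction only. The main difficulty is that the direction depends on the solution and changes with time, while one datum has to work for all points and all times.

Earlier regularity results for first order equations with Caputo derivative give Lipschitz, H\"older or log-Lipschitz moduli of continuity \cite{gn,lty,ms}; the classical solutions of \cite{cg} require a viscosity term. Semiconcavity with a fractional modulus is known for local equations with nonsmooth coefficients \cite{cc}, and with the optimal power $3/2$ for Neumann problems \cite{mn}. We know of no previous result of the type of Theorem \ref{main}. The control interpretation that we use goes back, heuristically, to \cite{kv}, and a general dynamic programming theory for sub-diffusions is developed in \cite{zc}. We prove the simple case we need and claim no novelty for it. Estimate \eqref{half} adapts the usual perturbation of trajectories \cite{cs}. The counting argument in Theorem \ref{main} is modeled on the proof that Brownian paths are nowhere differentiable \cite{dek}, with finite dimensional families of perturbations in the spirit of \cite{hunt}.

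Section \ref{sec:control} contains the control representation and the regularizing effect. Theorem \ref{main} is proved in Section \ref{sec:main}. Section \ref{sec:examples} gives explicit examples and treats the one-dimensional case.

\section{The subordinator process and the regularizing effect}\label{sec:control}
Let $\{Z_s\}_{s\ge0}$ be the subordinator with $\E[e^{-\zeta Z_s}]=e^{-s\zeta^\beta}$. It is strictly increasing and grows only by jumps. Its L\'evy measure $\nu$ and the tail of $\nu$ are
\[
\nu(dr)=\frac{\beta\,dr}{\Gamma(1-\beta)\,r^{1+\beta}},\qquad \kappa_t:=\nu((t,\infty))=\frac{t^{-\beta}}{\Gamma(1-\beta)} .
\]
Set $E_t=\inf\{s>0:Z_s>t\}$. Then $\E[E_t^k]=C(k,\beta)t^{k\beta}$ for all $k>0$. We will use the compensation formula (see \cite{bertoin}): if $F_s(r)$ is predictable, and nonnegative or absolutely integrable, then
\[
\E\sum_{s:\,Z_s>Z_{s-}} F_s(Z_s-Z_{s-})=\E\int_0^\infty\!\!\int_0^\infty F_s(r)\,\nu(dr)\,ds .
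\]

\begin{proposition}
For $s,t>0$ we have $\PP(E_t\le s)=\PP(Z_s>t)$ and
\begin{equation}\label{tail}
\PP(E_t\le s)\le 2st^{-\beta},\qquad \PP(E_t\le s)=\kappa_ts\,(1+o(1))\quad\text{as }st^{-\beta}\to0 .
\end{equation}
Moreover, for every predictable process $Y\ge0$,
\begin{equation}\label{kill}
\E[Y_{E_t}]\ge\kappa_t\,\E\int_0^{E_t}Y_s\,ds .
\end{equation}
\end{proposition}
\begin{proof}
The identity holds because $Z_s$ has no atoms. Markov's inequality gives $(1-e^{-1})\PP(Z_s>t)\le\E[1-e^{-Z_s/t}]\le st^{-\beta}$. The asymptotic relation follows by scaling from the classical fact that $\PP(Z_1>r)\sim\kappa_r$ as $r\to\infty$ \cite[XIII.6]{feller}. Finally, a jump larger than $t$ at a time $s\le E_t$ forces $s=E_t$. Hence \eqref{kill} follows from the compensation formula with $F_s(r)=Y_s1_{\{s\le E_t\}}1_{\{r>t\}}$.
\end{proof}

Our standing assumptions are, for some $\lambda\ge1$,
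\begin{align}
&H\in C^2(\R^d),\qquad \lambda^{-1}\mathrm{Id}\le D^2H\le\lambda\,\mathrm{Id};\label{hypH}\\
&g:\R^d\to\R\text{ is bounded and Lipschitz with constant }L_g.\label{hypg}
\end{align}
The Hessian of $L$ satisfies the same bounds, and therefore
\begin{equation}\label{fenchel}
L(a)+H(p)-a\cdot p\ge\frac1{2\lambda}|a-DH(p)|^2,
\end{equation}
with both sides equal to zero when $a=DH(p)$.

We extend solutions by $v(x,t)=g(x)$ for $t\le0$. An integration by parts then gives
\begin{equation}\label{marchaud}
\cd v(x,t)=\int_0^\infty\big(v(x,t)-v(x,t-r)\big)\,\nu(dr).
\end{equation}
A function $v$ with initial value $g$, bounded and uniformly continuous on each strip $\R^d\times[0,T]$, is a viscosity solution of \eqref{HJf} if, for $\phi\in C^1$, the integral \eqref{marchaud} exists and $\cd v+H(D\phi)\le0$ (resp.\ $\ge0$) at each local maximum (resp.\ minimum) point of $v-\phi$ in $Q$. There is at most one such function \cite{gn,ty}; see \cite[Propositions 2.3 and 2.4]{ms} for this formulation.

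A control is a bounded $\R^d$-valued process $a$, predictable for the filtration of $Z$. We denote by $\cA_\cK$ the set of controls with values in $\cK$, and we put
\[
X_s=x-\int_0^sa_r\,dr,\qquad J(x,t,a)=\E\Big[\int_0^{E_t}L(a_s)\,ds+g(X_{E_t})\Big].
\]

\begin{proposition}\label{value}
Let $\cK$ be any compact set containing $\{DH(p):|p|\le L_g\}$. The viscosity solution of \eqref{HJf} is $v(x,t)=\inf_{a\in\cA_\cK}J(x,t,a)$. It satisfies
\begin{equation}\label{lip}
|v(x,t)-v(y,s)|\le L_g|x-y|+C|t_+^\beta-s_+^\beta|,
\end{equation}
with $C$ depending only on $\beta$, $H$ and a bound for $L_g$. For every $t>0$, the equation holds at each point where $v(\cdot,t)$ is differentiable.
\end{proposition}
\begin{proof}
Call $V$ the infimum. Since $\E|E_t-E_s|=C|t^\beta-s^\beta|$, the functions $J(\cdot,\cdot,a)$ satisfy \eqref{lip} uniformly in $a$, and so does $V$. This equicontinuity also gives the dynamic programming principle
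\[
V(x,t)=\inf_{a\in\cA_\cK}\E\Big[\int_0^{s\wedge E_t}L(a_r)\,dr+V(X_{s\wedge E_t},t-Z_s)\Big],\qquad s>0,
\]
in the standard way. For one inequality, condition on the path of $Z$ up to time $s$. For the other, continue after time $s$ with a nearly optimal control, selected according to a fine countable partition of the values of $(X_s,t-Z_s)$.

Fix $(x,t)\in Q$ and let $s\to0$; all errors below are uniform in $a$. By \eqref{tail}, replacing $s\wedge E_t$ with $s$ costs $O(s^2)$. By \eqref{lip},
\[
|V(X_s,t-Z_s)-V(X_s,t)-V(x,t-Z_s)+V(x,t)|\le C\min\{s,Z_s\},
\]
and the right-hand side has expectation $o(s)$, because $Z_s$ has the law of $s^{1/\beta}Z_1$. Also, $V(x,\cdot)$ is absolutely continuous with $|\partial_\tau V(x,\tau)|\le C\tau^{\beta-1}$. So \eqref{tail} and dominated convergence yield
\[
\frac1s\,\E[V(x,t)-V(x,t-Z_s)]=\int_0^t\partial_tV(x,t-r)\frac{\PP(Z_s>r)}s\,dr\longrightarrow\cd V(x,t).
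\]
Altogether,
\[
\inf_{a\in\cA_\cK}\E\Big[\int_0^sL(a_r)\,dr+V(X_s,t)-V(x,t)\Big]=s\,\cd V(x,t)+o(s).
\]
If $p$ is a supergradient of $V(\cdot,t)$ at $x$, then $|p|\le L_g$, and the control $a\equiv DH(p)$ gives $\cd V+H(p)\le0$. If $p$ is a subgradient, the inequality $L(a)-a\cdot p\ge-H(p)$ gives $\cd V+H(p)\ge0$. Thus $V$ is the viscosity solution, and the last assertion follows too.
\end{proof}

In particular, the infimum does not depend on $\cK$ and may be taken over all controls. The map $g\mapsto v$ is a contraction for the supremum norm. Since $Z_{t^\beta s}/t$ has the same law as the process $Z_s$, we also have
\begin{equation}\label{scaling}
v(x,t)=\inf_{a\in\cA_\cK}\E\Big[t^\beta\int_0^{E_1}L(a_s)\,ds+g\Big(x-t^\beta\int_0^{E_1}a_s\,ds\Big)\Big].
\end{equation}

For $1<\gamma\le2$, we write $w\in C^\gamma(x)$ if there is $p\in\R^d$ such that
\[
w(y)-w(x)-p\cdot(y-x)=O(|y-x|^\gamma)\qquad\text{as }y\to x .
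\]
The \emph{pointwise exponent} of $w$ at $x$ is at least $\gamma_0$ if this holds for all $\gamma<\gamma_0$, and at most $\gamma_0$ if it fails for all $\gamma>\gamma_0$. If $w$ is twice differentiable at $x$, even just in the sense of a second order Taylor expansion, then $w\in C^2(x)$. We measure the regularity of the datum by
\[
\omega(r)=\sup_{x,\,|h|\le r}\Delta_h^2g(x)\le2L_gr,\qquad \sigma(r)=\sum_{k\ge1}\omega(2^{-k}r)^{1/2}\le4\sqrt{L_gr}.
\]

\begin{proposition}\label{regularity}
Assume \eqref{hypH}--\eqref{hypg} and let $t>0$.
\begin{enumerate}
\item[(i)] For all $x,h\in\R^d$,
\[
\Delta_h^2v(x,t)\le\sqrt{8\lambda}\;t^{-\beta/2}|h|\,\omega(|h|)^{1/2}\le4\sqrt{\lambda L_g}\;t^{-\beta/2}|h|^{3/2}.
\]
\item[(ii)] If $|v(y,t)-c-p\cdot y|\le\vartheta r$ for all $y\in B_{2r}(x)$, then
\[
|Dv(\cdot,t)-p|\le2\vartheta+\sqrt{2\lambda}\;t^{-\beta/2}\sigma(r)\qquad\text{a.e. in }B_r(x).
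\]
\item[(iii)] The pointwise exponent of $v(\cdot,t)$ is at least $3/2$ almost everywhere.
\end{enumerate}
\end{proposition}
\begin{proof}
Given a control $a$ at $x$ and $\ell>0$, use the controls $a_s\pm(h/\ell)1_{\{s\le\ell\}}$ at $x\pm h$. Their trajectories are $X_s\pm(1-s/\ell)_+h$. Taking $a$ nearly optimal, we get
\[
\Delta_h^2v(x,t)\le\frac{\lambda|h|^2}{\ell}+\omega(|h|)\,\PP(E_t\le\ell)\le\frac{\lambda|h|^2}{\ell}+2\omega(|h|)\,\ell\,t^{-\beta}.
\]
Minimizing in $\ell$ gives (i).

Let $w=v(\cdot,t)$ be differentiable at $y$, and put $b_k=2^k(w(y+2^{-k}h)-w(y))$. Then $b_{k-1}-b_k=2^{k-1}\Delta^2_{2^{-k}h}w(y+2^{-k}h)$ and $b_k\to Dw(y)\cdot h$. Summing over $k\ge1$ and using (i),
\begin{equation}\label{super}
w(y+h)-w(y)-Dw(y)\cdot h\le\sqrt{2\lambda}\;t^{-\beta/2}|h|\,\sigma(|h|).
\end{equation}
To obtain (ii), choose $h$ of length $r$ in the direction of $p-Dw(y)$.

For (iii), fix $\gamma<3/2$ and let $M_r(x)$ be $w(x)$ minus the mean of $w$ over $B_r(x)$. By (i), $M_r\ge-Cr^{3/2}$. If $0\le\zeta\in C_c^\infty(\R^d)$, moving the mean onto $\zeta$ shows that $\int\zeta M_r=O(r^2)$. Hence $\int\zeta|M_r|\le Cr^{3/2}$ for $r\le1$. It follows that $\sum_k2^{k\gamma}|M_{2^{-k}}(x)|<\infty$ for a.e.\ $x$. Take such a point $x$ at which $w$ is differentiable, and let $r=2^{-k}$. By \eqref{super}, the function
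\[
\phi(y)=w(x)+Dw(x)\cdot(y-x)-w(y)+C_1r^{3/2}
\]
is nonnegative in $B_{2r}(x)$ for a suitable $C_1$. For $y\in B_r(x)$, (i) shows that $\phi(y)$ exceeds the mean of $\phi$ over $B_r(y)$ by at most $Cr^{3/2}$. That mean is at most $2^d$ times the mean over $B_{2r}(x)$. So $0\le\phi(y)\le2^dM_{2r}(x)+Cr^{3/2}=O(r^\gamma)$, that is, $w\in C^\gamma(x)$.
\end{proof}

\begin{remark}\label{formula}
The function \eqref{HL} satisfies $\Delta_h^2u(x,s)\le\min\{\lambda|h|^2/s,\,2L_g|h|\}$. By \eqref{tail}, for $|h|\le1/2$,
\begin{equation}\label{log}
\Delta_h^2u_\beta(x,t)\le\int_0^{2L_g|h|}\min\Big\{1,\frac{2\lambda|h|^2}{t^\beta z}\Big\}\,dz\le C(t)\,|h|^2\log\frac1{|h|}.
\end{equation}
The proof of (iii) then works with any exponent below $2$ in place of $3/2$. Thus $u_\beta(\cdot,t)\in C^\gamma(x)$ for a.e.\ $x$ and every $\gamma<2$.
\end{remark}

\section{Nowhere twice differentiable solutions}\label{sec:main}
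In this section we assume that, for some unit vector $e$ and some $\rho,c_0,c_1>0$,
\begin{equation}\label{drift}
DH(p)\cdot e\ge c_0,\qquad|DH(p)|\le c_1\qquad\text{for all }|p|\le\rho .
\end{equation}
This holds for small $\rho$ as soon as $DH(0)\ne0$. For $H(p)=|p+p_0|^2/2$ any $\rho<|p_0|$ will do, and then $p_0\cdot x+v$ solves the equation with Hamiltonian $|p|^2/2$.

\begin{definition}
Let $C^1_0$ be the completion of $C_c^\infty(\R^d)$ for the norm $\|g\|_\infty+\|Dg\|_\infty$, and let $\cG=\{g\in C_0^1:\|Dg\|_\infty<\rho\}$. A property holds for \emph{generic} $g\in\cG$ if it holds on a countable intersection of open dense subsets of $\cG$.
\end{definition}
By Baire's theorem, such an intersection is dense in $\cG$.

\begin{theorem}\label{main}
Let $d\ge2$ and $\beta\in(0,1)$, assume \eqref{hypH} and \eqref{drift}, and let $\cT\subset(0,\infty)$ be countable. For generic $g\in\cG$, the viscosity solution of \eqref{HJf} has the following properties.
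\begin{enumerate}
\item[(i)] For every $t>0$ and every $x\in\R^d$, the pointwise exponent of $v(\cdot,t)$ at $x$ is at most $15/8$. In particular, $v(\cdot,t)$ is nowhere twice differentiable.
\item[(ii)] For every $t\in\cT$, the pointwise exponent of $v(\cdot,t)$ equals $3/2$ almost everywhere.
\end{enumerate}
\end{theorem}

Both parts rest on the following description of how the solution responds to a localized change of the datum. We set $N=2+2c_1/c_0$.

\begin{lemma}\label{response}
Let $n\ge1$, $t\in[1/n,n]$, $0<\ell<1/(2n)$, $|p|\le\rho$ and $q=DH(p)$. Let $v,\tilde v$ be the solutions with data $g,\tilde g\in\cG$, and suppose that $\Psi=\tilde g-g$ vanishes outside $B_\ell(x)$. Suppose also that, for every $s\in[t-\ell,t]$,
\begin{equation}\label{flatgrad}
|Dv(\cdot,s)-p|\le\theta,\qquad|D\tilde v(\cdot,s)-p|\le\theta\qquad\text{a.e. in }B_{N\ell}(x).
\end{equation}
Then, for all $y\in B_\ell(x)$,
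\[
\Big|\tilde v(y,t)-v(y,t)-\kappa_t\int_0^\infty\Psi(y-sq)\,ds\Big|\le o(\ell)\,\|\Psi\|_\infty+C\theta\ell^2\|D\Psi\|_\infty .
\]
The constant $C$ and the quantity $o(\ell)$, as $\ell\to0$, depend only on $n,\beta,\lambda,c_0,c_1$ and $\rho$.
\end{lemma}
\begin{proof}
Take $\cK=\{DH(p'):|p'|\le\rho\}$ and $b=2\ell/c_0$. By \eqref{drift}, every trajectory from $y$ with control in $\cA_\cK$ stays in $B_{(N-1)\ell}(x)$ for $s\le b$, and lies outside $B_\ell(x)$ for all $s\ge b$. This includes the half-line $y-sq$. Given $\eta\in(0,\ell)$, choose $a\in\cA_\cK$ with $J(y,t,a)\le v(y,t)+\eta$. Using the same control for the datum $\tilde g$, we get
\begin{equation}\label{r0}
\tilde v(y,t)-v(y,t)\le\E[\Psi(X_{E_t})]+\eta .
\end{equation}
Apply \eqref{kill} to the two processes $(\|\Psi\|_\infty\pm\Psi(X_s))1_{\{s\le b\}}$. Together with \eqref{tail}, this gives
\begin{equation}\label{r1}
\begin{split}
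\Big|\E[\Psi(X_{E_t})]-\kappa_t\E\int_0^{b\wedge E_t}\Psi(X_s)\,ds\Big|
&\le\|\Psi\|_\infty\big(\PP(E_t\le b)-\kappa_t\E[b\wedge E_t]\big)\\
&=o(\ell)\|\Psi\|_\infty .
\end{split}
\end{equation}
Let $\Omega_0=\{Z_b\le\ell\}$. By \eqref{tail}, $\PP(\Omega_0^c)\le2b\ell^{-\beta}=O(\ell^{1-\beta})$. Let $v_\eta$ be the mollification of $v$ in space at scale $\eta$. On $\Omega_0$ we have $E_t\ge b$ and, by \eqref{flatgrad}, $|Dv_\eta(X_s,t-Z_s)-p|\le\theta$ for $s\le b$. Lemma \ref{verif}, proved at the end of this section, and the Cauchy-Schwarz inequality then give
\[
\E\Big[1_{\Omega_0}\int_0^b|a_s-q|\,ds\Big]\le\lambda\theta b+C\sqrt{b\eta}.
\]
Consequently,
\begin{equation}\label{r2}
\begin{split}
\Big|\E\int_0^{b\wedge E_t}\Psi(X_s)\,ds&-\int_0^\infty\Psi(y-sq)\,ds\Big|\\
&\le2b\,\PP(\Omega_0^c)\|\Psi\|_\infty+b\big(\lambda\theta b+C\sqrt{b\eta}\big)\|D\Psi\|_\infty .
\end{split}
\end{equation}
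Combining \eqref{r0}--\eqref{r2} and letting $\eta\to0$ proves the upper bound. The lower bound follows by exchanging $g$ and $\tilde g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Solutions with data in $\cG$ satisfy \eqref{lip} with common constants. If $v(\cdot,t)\in C^\gamma(x)$, then for some $|p|\le\rho$ and all large integers $n$,
\begin{equation}\label{flat}
|v(y,t)-v(x,t)-p\cdot(y-x)|\le n|y-x|^\gamma\qquad\text{for all }y\in\R^d .
\end{equation}
This condition is preserved under limits of $(g,x,t,p)$. Below, $\delta$ is a small scale, and the constants $c,C$ are positive and independent of $\delta$.

\medskip\noindent\emph{Proof of (i).}
Fix an integer $n$ and $\gamma=15/8+3\e<2$, with $\e>0$. Let $F$ be the set of $g\in\cG$ for which \eqref{flat} holds for some $(x,t,p)$ in the compact set
\[
\Lambda=\{|x|\le n,\ 1/n\le t\le n,\ |p|\le\rho\}.
\]
Then $F$ is closed in $\cG$. It suffices to show that $F$ has empty interior, since countably many pairs $(n,\gamma)$ are enough. Fix $g_0\in\cG$ and put
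\[
A=\delta^{1+\e},\qquad\ell=\delta^{3/4+\e},\qquad r=\ell^{2/3}.
\]

\emph{Step 1: a random perturbation.} Choose $0\le\varphi\in C_c^\infty(B_d(0))$ such that $\sum_{j\in\mathbb Z^d}\varphi(\cdot-j)=1$, and let $\varphi_j(y)=\varphi(y/\delta-j)$. Define
\[
g_\xi=g_0+A\sum_{|j|\delta\le n+1}\xi_j\varphi_j,
\]
where the $\xi_j$ are independent standard Gaussian variables, and let $v_\xi$ be the corresponding solution. The set $\Xi=\{\xi:\max_j|\xi_j|\le\delta^{-\e/2}\}$ has probability tending to $1$. On $\Xi$ we have $\|g_\xi-g_0\|_{C^1}\le C\delta^{\e/2}$, and so $g_\xi\in\cG$ for small $\delta$.

Take a $\delta^2$-net of $\Lambda$ with at most $C\delta^{-4d-2}$ points. If $\xi\in\Xi$ and $g_\xi\in F$, then by \eqref{lip} some point $(x,t,p)$ of the net satisfies
\begin{equation}\label{netflat}
|v_\xi(y,t)-v_\xi(x,t)-p\cdot(y-x)|\le C_1(|y-x|+\delta)^\gamma\qquad\text{for }|y-x|\le1,
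\end{equation}
with $C_1$ independent of $\delta$ and $\xi$. Fix a point of the net, and let $\cB$ be the closed set of those $\xi\in\Xi$ which satisfy \eqref{netflat}. We will prove that, for each integer $m$,
\begin{equation}\label{small}
\PP(\xi\in\cB)\le C_m\delta^{m\e}
\end{equation}
for small $\delta$, uniformly over the net. Choosing $m\e>4d+2$ and summing over the net, we then find $\xi\in\Xi$ with $g_\xi\notin F$. This proves (i).

\emph{Step 2: the gradient is almost constant.} Let $\xi\in\cB$ and $s\in[t-\ell,t]$. By \eqref{netflat} and \eqref{lip}, on $B_{2r}(x)$ the function $v_\xi(\cdot,s)$ differs from an affine function of slope $p$ by at most $C(r^\gamma+\ell)\le Cr^{3/2}$. Proposition \ref{regularity}(ii) gives
\[
|Dv_\xi(\cdot,s)-p|\le\theta:=Cr^{1/2}=C\ell^{1/3}\qquad\text{a.e. in }B_r(x)\supset B_{N\ell}(x).
\]
So Lemma \ref{response} applies to any two elements of $\cB$ whose data agree outside $B_\ell(x)$. Note that $\theta\ell/\delta=C\delta^{4\e/3}\to0$.

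\emph{Step 3: parallel tubes.} Let $q=DH(p)$. Since $d\ge2$, there is a unit vector $\nn$ orthogonal to $q$. For $i=0,\dots,m$, set
\[
y_i=x+3d\,i\,\delta\,\nn,\qquad\Gamma_i=\{y_i-sq:\ 0\le s\le\ell/(2c_1)\}.
\]
Let $I_i$ be the set of indices $j$ such that the support of $\varphi_j$ meets $\Gamma_i$, and let $\chi_i=\sum_{j\in I_i}\varphi_j$. These supports have diameter at most $2d\delta$. Hence the sets $I_i$ are disjoint, and $\chi_i$ vanishes on the lines $y_k+\R q$ for $k\ne i$. Moreover $1\le\#I_i\le C\ell/\delta$, $\chi_i\ge0$ and $\chi_i=1$ on $\Gamma_i$. For small $\delta$, each $\chi_i$ is supported in $B_\ell(x)$ and involves only indices with $|j|\delta\le n+1$.

Suppose that $\xi,\xi'\in\cB$ and $\xi'-\xi=\sum_{i=1}^mz_i1_{I_i}$. Choose $k$ such that $|z_k|=\max_i|z_i|$. The function $\Psi=g_{\xi'}-g_\xi=A\sum_{i=1}^mz_i\chi_i$ satisfies $\|\Psi\|_\infty\le A|z_k|$ and $\|D\Psi\|_\infty\le CA|z_k|/\delta$. Also
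\[
\int_0^\infty\Psi(y_0-sq)\,ds=0,\qquad\Big|\int_0^\infty\Psi(y_k-sq)\,ds\Big|\ge\frac{A\ell|z_k|}{2c_1}.
\]
By Step 2, the error in Lemma \ref{response} is $o(1)A\ell|z_k|$. So, for small $\delta$, the function $w=v_{\xi'}(\cdot,t)-v_\xi(\cdot,t)$ satisfies
\[
|w(y_k)-w(y_0)|\ge cA\ell|z_k| .
\]
On the other hand, $v_\xi$ and $v_{\xi'}$ satisfy \eqref{netflat} with the same $p$, so that $|w(y_k)-w(y_0)|\le C\delta^\gamma$. In the Euclidean norm, therefore,
\[
|\xi'-\xi|\le C|z_k|\sqrt{\ell/\delta}\le\frac{C\delta^\gamma}{A\sqrt{\ell\delta}}=C\delta^{3\e/2}\le C\delta^\e .
\]
Thus every section of $\cB$ parallel to the $m$-dimensional space spanned by $1_{I_1},\dots,1_{I_m}$ has diameter at most $C\delta^\e$. The projection of $\xi$ onto this space is a standard Gaussian vector, independent of the orthogonal component, and its density is bounded by $1$. This proves \eqref{small}.

\medskip\noindent\emph{Proof of (ii).}
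By Proposition \ref{regularity}(iii), only the upper bound is needed. Fix $t\in\cT$, an integer $n\ge\max\{t,1/t\}$ and $\gamma=3/2+3\e<2$, with $\e>0$. Let $S_n(g)$ be the compact set of points $|x|\le n$ at which \eqref{flat} holds for some $|p|\le\rho$. If $g_k\to g$, a point that belongs to infinitely many $S_n(g_k)$ belongs to $S_n(g)$. By Fatou's lemma, the set
\[
\mathcal O_n=\{g\in\cG:\ |S_n(g)|<1/n\}
\]
is open, where $|\cdot|$ is Lebesgue measure. Since $S_n(g)$ increases with $n$, for $g\in\bigcap_n\mathcal O_n$ the union of the $S_n(g)$ is a null set. So it suffices to prove that $\mathcal O_n$ is dense. Now we put
\[
A=\delta^{1+\e},\qquad\ell=\delta^{1/2+\e},\qquad r=\delta^{1/2}.
\]

\emph{Step 1: the unperturbed solution.} Let $g_0\in\cG\cap C_c^\infty$, with solution $v_0$. Since $\E[E_1^2]<\infty$, formula \eqref{scaling} writes $v_0$ as an infimum of functions whose second derivatives in $(x,t)$ are locally uniformly bounded in $Q$. Hence $v_0$ is locally the sum of a concave and a smooth function. By the theorems of Alexandrov and Fubini, for a.e.\ $t'$ it has a second order expansion at $(x,t')$ for a.e.\ $x$. Again by \eqref{scaling}, the datum $\mu^{-1}g_0(\mu\,\cdot)$ has the solution $\mu^{-1}v_0(\mu x,\mu^{1/\beta}t)$. Replacing $g_0$ with this datum for a suitable $\mu$ close to $1$, we may assume that the property holds for $t'=t$.

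We can then find $M$ and a measurable set $\Sigma\subset B_n(0)$ with $|B_n(0)\setminus\Sigma|<1/(2n)$ such that, for $x\in\Sigma$ and $|y-x|+|s-t|\le1/M$, the value $v_0(y,s)$ differs from the first order expansion at $(x,t)$ by at most $M(|y-x|^2+|s-t|^2)$.

\emph{Step 2: waves parallel to the characteristics.} Divide $\R^d$ into cubes of side $\ell/d$ and keep those which meet $\Sigma$. For each such cube $P$, choose $x_P\in P\cap\Sigma$, set $p_P=Dv_0(x_P,t)$ and $q_P=DH(p_P)$, and choose a unit vector $\nn_P$ orthogonal to $q_P$. Fix a smooth function which is positive in the open unit cube and zero outside, and let $\chi_P$ be its rescaled copy on $P$. Define
\[
\psi_P(y)=A\chi_P(y)\cos(\nn_P\cdot y/\delta),\qquad g_z=g_0+\sum_Pz_P\psi_P,\qquad z_P\in[0,1].
\]
Then $\|g_z-g_0\|_{C^1}\le C\delta^\e$, and the solution $v_z$ satisfies $\|v_z-v_0\|_\infty\le\delta=r^2$ for small $\delta$. For the datum $g_z$ we have $\omega(s)\le Cs^2+C\min\{s,\delta\}$, and hence $\sigma(r)\le C\delta^{1/2}|\log\delta|$.

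By Step 1, for $s\in[t-\ell,t]$ the function $v_z(\cdot,s)$ is within $Cr^2$ of an affine function of slope $p_P$ on $B_{2r}(x_P)$. Proposition \ref{regularity}(ii) shows that all the $v_z$ satisfy the bound in \eqref{flatgrad} around $x_P$, with $p=p_P$ and $\theta=C\delta^{1/2}|\log\delta|$. Again $\theta\ell/\delta\to0$.

\emph{Step 3: second differences.} For $\alpha>0$, let
\[
P'=\{x\in P:\ \mathrm{dist}(x,\partial P)\ge\alpha\ell,\ |\cos(\nn_P\cdot x/\delta)|\ge\alpha\}.
\]
Since $\delta/\ell\to0$, we have $|P\setminus P'|\le C\alpha|P|$. Fix $\alpha$, independent of $\delta$, such that the union of the sets $P\setminus P'$ has measure less than $1/(4n)$. Let $x\in P'$ and $h=\pi\delta\,\nn_P$. As $\nn_P\cdot q_P=0$,
\[
\Phi(y):=\int_0^\infty\psi_P(y-sq_P)\,ds=A\cos(\nn_P\cdot y/\delta)\,R(y),\qquad R(y)=\int_0^\infty\chi_P(y-sq_P)\,ds .
\]
Here $R\ge0$ and $R(x)\ge c\ell$, so
\[
|\Delta_h^2\Phi(x)|=A|\cos(\nn_P\cdot x/\delta)|\,\big(R(x+h)+R(x-h)+2R(x)\big)\ge cA\ell .
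\]
Suppose that $z$ and $z'$ differ only in the coordinate $z_P$. For small $\delta$, Lemma \ref{response} at the points $x$ and $x\pm h$ gives
\[
|\Delta_h^2v_{z'}(x,t)-\Delta_h^2v_z(x,t)|\ge cA\ell\,|z'_P-z_P| .
\]
If $x\in S_n(g_z)\cap S_n(g_{z'})$, the left-hand side is at most $C\delta^\gamma$, and so $|z_P'-z_P|\le C\delta^\gamma/(A\ell)=C\delta^\e$. Now take the $z_P$ independent and uniformly distributed in $[0,1]$. We have shown that $\PP(x\in S_n(g_z))\le C\delta^\e$ for every $x\in\bigcup_PP'$. By Fubini's theorem,
\[
\E|S_n(g_z)|\le\frac3{4n}+C\delta^\e<\frac1n
\]
for small $\delta$. Hence $g_z\in\mathcal O_n$ for some $z$, and $\mathcal O_n$ is dense.
\end{proof}

It remains to prove the estimate on nearly optimal controls used in Lemma \ref{response}.

\begin{lemma}\label{verif}
Assume \eqref{hypH}--\eqref{hypg}. Let $v_\eta$ be the convolution of $v$ in space with a standard mollifier supported in $B_\eta(0)$. For every control $a$ and every $(x,t)\in Q$,
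\[
\frac1{2\lambda}\,\E\int_0^{E_t}\big|a_s-DH(Dv_\eta(X_s,t-Z_s))\big|^2ds\le J(x,t,a)-v(x,t)+2L_g\eta .
\]
\end{lemma}
\begin{proof}
By Proposition \ref{value} and Jensen's inequality, $\cd v_\eta+H(Dv_\eta)\le0$ everywhere in $Q$. The function $v_\eta$ satisfies \eqref{lip}, and $Dv_\eta$ is bounded and continuous. Since $v_\eta$ is absolutely continuous in time and $Z$ grows only by jumps, the chain rule reads
\[
\begin{split}
v_\eta(X_{E_t},0)-v_\eta(x,t)={}&-\int_0^{E_t}a_s\cdot Dv_\eta(X_s,t-Z_s)\,ds\\
&+\sum_{s\le E_t}\big[v_\eta(X_s,t-Z_s)-v_\eta(X_s,t-Z_{s-})\big].
\end{split}
\]
By \eqref{lip}, the absolute values of the terms of the series add up to at most $Ct^\beta$. By the compensation formula and \eqref{marchaud}, the expectation of the series is
\[
-\E\int_0^{E_t}(\cd v_\eta)(X_s,t-Z_s)\,ds\ge\E\int_0^{E_t}H(Dv_\eta(X_s,t-Z_s))\,ds .
\]
Add $\E\int_0^{E_t}L(a_s)\,ds$ to both sides of the chain rule. The claim follows from \eqref{fenchel} and $|v_\eta-v|\le L_g\eta$.
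\end{proof}

\begin{remark}
By Remark \ref{formula} and Theorem \ref{main}(i), for generic $g\in\cG$ the functions $u_\beta(\cdot,t)$ and $v(\cdot,t)$ agree on no nonempty open set, for any $t>0$.

Two questions are left open. The exponent $15/8$ in (i) cannot be lowered below $3/2$, by Proposition \ref{regularity}(iii), but we do not know its best value. Also, condition \eqref{drift} prevents trajectories from resting in, or returning to, the support of a perturbation. We do not know whether Theorem \ref{main} holds without it.
\end{remark}

\section{Examples and the one-dimensional case}\label{sec:examples}
The first two examples are explicit, concern $H(p)=|p|^2/2$, and hold for all positive times.

\subsection{Example 1: a corner}
Let $K\subset\R^d$ be closed and nonempty, $d_K(x)=\mathrm{dist}(x,K)$ and $g=\min\{d_K,1\}$. We claim that, for some $c=c(\beta)>0$,
\begin{equation}\label{dist}
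c\,t^{-\beta/2}d_K(x)^{3/2}\le v(x,t)\le2\,t^{-\beta/2}d_K(x)^{3/2}\qquad\text{if }d_K(x)\le\min\{1,t^\beta\}.
\end{equation}
Write $r=d_K(x)$. Moving at constant speed to a nearest point of $K$ in time $\ell$, and stopping there, costs at most $r^2/(2\ell)+2r\ell t^{-\beta}$. Minimizing in $\ell$ gives the upper bound. For the lower bound, \eqref{kill} yields
\[
J(x,t,a)\ge\E\int_0^{E_t}\Big(\frac12|a_s|^2+\kappa_tg(X_s)\Big)ds .
\]
With probability at least $1/2$ we have $E_t>t^\beta/4$, and $g\ge r/2$ in $B_{r/2}(x)$. On this event, a trajectory that stays in the ball up to time $t^\beta/4$ pays at least $\kappa_tt^\beta r/8$. One that leaves earlier pays at least $\frac r2\sqrt{\kappa_tr}$, since in the ball the integrand is at least $|a_s|\sqrt{\kappa_tr}$. This proves \eqref{dist}. Taking $K=\{0\}$ and $x=0$ in \eqref{half} shows that neither of its exponents can be improved.

By contrast, $u(x,s)\le\min\{r,r^2/(2s)\}$. The computation in \eqref{log} gives $u_\beta(x,t)\le C(t)r^2\log(1/r)$ for $r\le1/2$. Hence $u_\beta(x,t)<v(x,t)$ whenever $d_K(x)$ is positive and small. So \eqref{HLf} is not the viscosity solution, which answers the question in \cite[Remark 3.4]{cdi}. By Proposition \ref{value}, $v$ is an a.e.\ subsolution in the sense of \cite[Definition 3.1]{cdi}, so $u_\beta$ is not the maximal one either. The discrepancy arises because the straight line that attains \eqref{HLf} is chosen with knowledge of $E_t$, which a predictable control does not have.

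\subsection{Example 2: a set of positive measure}
Let $d=1$ and $0<\alpha<1/4$. Obtain $K$ by removing from $\R$, for each $k\ge1$, the open intervals of radius $\alpha k^{-2}2^{-k}$ centered at the points of $2^{-k}\mathbb Z$. Then $K$ is periodic and $|K\cap[0,1]|>1-4\alpha$. Take $g$ as in Example 1, $x\in K$ and $t>0$. By \eqref{dist}, $v(x,t)=0$ and $v(\cdot,t)\in C^{3/2}(x)$, with zero derivative. On the other hand, if $y_k$ is a nearest point of $2^{-k}\mathbb Z$ to $x$, then $|y_k-x|\le2^{-k}$, and for large $k$
\[
v(y_k,t)\ge c(t,\alpha)\,k^{-3}2^{-3k/2}.
\]
So the pointwise exponent is exactly $3/2$ at every point of $K$ and at every positive time. By adding dummy variables, Proposition \ref{regularity}(iii) is optimal in every dimension, on a fixed set of density arbitrarily close to $1$.

\subsection{The one-dimensional case}
In Example 2 the characteristic speed vanishes on $K$. On the line, up to null sets, this is the only way in which twice differentiability can fail.

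\begin{proposition}\label{oned}
Let $d=1$, assume \eqref{hypH}--\eqref{hypg}, and let $t>0$. If $v(\cdot,t)$ is differentiable at $x_0$ and $H'(v_x(x_0,t))\ne0$, then $v(\cdot,t)$ is $C^1$ near $x_0$, and $v_{xx}(\cdot,t)$ is bounded above near $x_0$ in the sense of distributions. Consequently, $v(\cdot,t)$ is twice differentiable on a dense set. If $H'\neq0$ on $[-L_g,L_g]$, it is $C^1$ on $\R$ and twice differentiable almost everywhere.
\end{proposition}
\begin{proof}
By reflection, we may suppose that $H'(v_x(x_0,t))>0$. The function $f=-\cd v$ is continuous in $Q$, by \eqref{lip} and \eqref{marchaud}. By Proposition \ref{regularity}(ii) and the continuity of $v$, there are open intervals $U\ni x_0$ and $I\ni t$ such that, for $s\in I$, the derivative $v_x(\cdot,s)$ takes values a.e.\ in $U$ in a fixed compact interval on which $H'>0$. Therefore $v_x=\Theta(f)$ in $U\times I$, where $\Theta$ is an increasing Lipschitz local inverse of $H$. In particular, $v_x$ is continuous there.

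Replacing $a$ with $s^{-\beta}a$ in \eqref{scaling}, we get
\[
v(x,s)=\inf_a\E\Big[\int_0^{E_1}s^\beta L(s^{-\beta}a_r)\,dr+g\Big(x-\int_0^{E_1}a_r\,dr\Big)\Big].
\]
For $s\in[t/4,t]$, the controls can be restricted to a fixed large interval. So $s\mapsto v(x,s)-Cs^2$ is concave on $[t/4,t]$, with $C$ independent of $x$. For $t/2\le s<t$, omitting the variable $x$,
\[
f(s)-f(t)=\int_0^\infty\Big\{[v(t)-v(s)]-[v(t-r)-v(s-r)]\Big\}\,\nu(dr).
\]
For $r\le t/4$, the integrand is at most $Cr(t-s)$ by concavity. On $(t/4,\infty)$, the measure $\nu$ has finite mass and bounded density, so by \eqref{lip} this part of the integral is $O(t-s)$. Hence $f(x,s)-f(x,t)\le C(t-s)$. Applying $\Theta$ for small $r$, and the bound $|v_x|\le L_g$ otherwise, we obtain
\[
v_x(y,t-r)-v_x(y,t)\le C\min\{r,1\}\qquad\text{for all }r>0\text{ and a.e. }y\in U .
\]
For $x<x'$ in $U$, it follows that
\[
f(x',t)-f(x,t)=\int_0^\infty\!\!\int_x^{x'}\big(v_x(y,t-r)-v_x(y,t)\big)\,dy\,\nu(dr)\le C(x'-x).
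\]
Applying $\Theta$ once more gives $v_x(x',t)-v_x(x,t)\le C(x'-x)$. In particular, $v(\cdot,t)$ is twice differentiable a.e.\ in $U$.

An open interval either contains a point $x_0$ as in the statement, or $H'(v_x)=0$ a.e.\ in it, in which case $v(\cdot,t)$ is affine there. This proves density. Finally, if $H'\ne0$ on $[-L_g,L_g]$, the argument above applies with $U=\R$.
\end{proof}

Thus, when the characteristic speed does not vanish, the smoothing of corners observed in \cite{cdi} for the formula \eqref{HLf} also holds for the viscosity solution on the line. Under the same condition, Theorem \ref{main} shows that in two or more dimensions the solution generically has no second derivative at all.

\end{document}
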